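# Efficient learning of regular languages under unknown permutations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a regular language remains learnable in polynomial time from membership and equivalence queries when the letters of its words are rearranged by an arbitrary unknown permutation, one for each word length. For an automaton with $s$ states over $q$ letters, the words of length $n$ are learned exactly in deterministic time $(nq)^{O(s^2)}$. For fixed $s$ and $q$, an automaton and a permutation describing the target can also be recovered in polynomial time. The exponent must grow with $s$. This holds unconditionally for the hypotheses we use, and under a standard cryptographic assumption for arbitrary circuits.

## 1 Introduction

Angluin [2] proved that deterministic finite automata (DFA) can be inferred in polynomial time from a minimally adequate teacher (MAT), who answers membership and equivalence queries. Many later results on non-regular languages are reductions to her algorithm. Takada [19] and Sempere and García [18] treated the even linear languages in this way. Takada went on to the even equal matrix languages [20] and to a hierarchy of iterated control languages [21]. Fernau [10] treated the even linear simple matrix languages, which contain all these classes.

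Fernau also identified what the reductions have in common [10, Remark 5.2]. The letters of a word are read in an order that depends only on its length, and in that order the language is regular. Every efficiently computable family of permutations therefore gives a learnable class, see also [11]. The learner has to be told the permutations. However, they are the whole non-regular part of the grammar: they determine which distant letters depend on each other, and whether these dependencies nest or cross. We ask whether the permutations can be learned, too. There are $n!$ candidates at length $n$, and a wrong one may force an exponentially large hypothesis.

The closest earlier work concerns ordered binary decision diagrams (OBDDs). Gavaldà and Guijarro [12] learn them when the order is given, and Nakamura [15] learns those of width two when it is not. Bhargava, Dutta, Ghosh and Tengse [6] show that finding a good order for a weighted OBDD is NP-hard, and they find one for generic inputs. Cohen [8] finds the tree of a gapped tensor network from copies of a quantum state. None of these algorithms handles arbitrary finite automata with Angluin's two queries.

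In this paper, we answer the question for all regular languages and all permutations:

- One deterministic algorithm, knowing neither the automaton nor the permutation, learns the words of length $n$ in time $(nq)^{O(s^2)}$ (Theorem 4.3). It also works for unambiguous automata and for weighted automata over any field.
- For fixed $s$ and $q$, a DFA and a permutation describing the target can then be computed in polynomial time (Theorem 5.5 and Corollary 5.6).

We also show that an exponent $\Omega(s)$ is necessary (Theorem 6.1).

The learner records how the target has been seen to behave on each set of $s^2+1$ positions. These records are incomplete, so they may suggest many false adjacencies. Our main observation is that the true adjacencies need not be identified. Walks through the plausible ones, with repetitions allowed, yield an order in which every function compatible with the records has small width. If the target does not fit this order, membership queries expose a gap in the records.

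Section 2 contains definitions and examples. Section 3 constructs the order, and Section 4 gives the learner. In Section 5 we recover a permutation. Section 6 contains the lower bounds, and Section 7 lists open questions.

## 2 Definitions and examples

Let $[n]=\{1,\dots,n\}$, and write $\bar Y=[n]\setminus Y$. The alphabet is $\Sigma=\{0,\dots,q-1\}$ with $q\ge2$. A *word on* $Y$ is an element of $\Sigma^Y$. We fix a field $K$ and count a field operation as one step. For languages we take $K=\mathbb F_2$ and identify a language with its characteristic function.

An *automaton* $A$ with $s$ states consists of a row vector $\alpha$, matrices $M_a\in K^{s\times s}$ for $a\in\Sigma$, and a column vector $\beta$. DFA and unambiguous finite automata are special cases. For a permutation $\pi$ of $[n]$ and $z\in\Sigma^n$, put
$$A^\pi(z)=\alpha M_{z_{\pi(1)}}\cdots M_{z_{\pi(n)}}\beta .$$
A language $L$ is *scrambled regular with $s$ states* if there are a DFA $A$ with $s$ states and permutations $\pi_n$ such that $L\cap\Sigma^n=A^{\pi_n}$ for all $n$. Nothing is assumed about the $\pi_n$.

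A *layered automaton* with order $\sigma$ and width at most $D$ is an expression
$$H(z)=T_1(z_{\sigma(1)})\cdots T_n(z_{\sigma(n)}),$$
where the $T_i(a)$ are matrices with at most $D$ rows and columns, and the product is a scalar. Over $\mathbb F_2$, it is equivalent to an ordered decision diagram of width at most $2^D$.

Let $g:\Sigma^Y\to K$ and $Z\subseteq Y$. Fixing a word $c$ on $Y\setminus Z$ gives a *restriction* $g(\cdot,c)$ of $g$ to $Z$. Let $V_Z(g)$ be the span of these restrictions. Its dimension is the *rank of $Z$*. This is the least $r$ such that $g=\sum_{j=1}^r g_jg'_j$ with $g_j$ defined on $Z$ and $g'_j$ on $Y\setminus Z$.

Linear combinations of restrictions of a layered automaton to a set $Z$ are again layered automata, with the widths adding up. One can test in polynomial time whether a layered automaton is zero, and otherwise find a word with nonzero value. It suffices to keep, layer by layer, words whose vectors form a basis of the reachable space [22]. We call this the *zero test*.

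We also regard $g$ as the polynomial $\sum_z g(z)\prod_{v\in Y}x_v^{z_v}$. Restrictions then correspond to taking coefficients. Let $\mathbb K=K(t_1,\dots,t_n)$ with new indeterminates $t_v$. For a polynomial $g$ over $\mathbb K$, let $g[E]$ be the result of substituting $t_v$ for $x_v$ for all $v\in E$. The teacher is never asked for such substitutions.

**Example 2.1** *Consider $(aa+bb)^*$ and $n=2h$. The order $1,n,2,n-1,\dots$ gives the even palindromes. The order $1,h+1,2,h+2,\dots$ gives the copy language, for which $[h]$ has rank $2^h$. Every other perfect matching of the positions can be obtained as well.*

**Example 2.2** *In the second of these orders, $(ac)^*(bd)^*$ gives $\{a^ib^jc^id^j\mid i,j\ge0\}$. Reading three thirds in turn, $(abc)^*$ gives $\{a^ib^ic^i\mid i\ge0\}$.*

**Example 2.3** *Every even linear simple matrix language is scrambled regular. By [10, Proposition 3.6 and Theorem 3.7], its control words form a regular set. Spelling out a control word letter by letter gives a permutation of the generated word, and this permutation depends only on the length.*

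By Example 2.1, there are uncountably many scrambled regular languages. They cannot all have finite descriptions, so we learn them length by length.

## 3 Local tables and reading orders

Throughout this section, $f=A^\pi$ for an automaton with $s$ states. We put
$$m=s^2+1,\qquad D=q^{3m},$$
and assume $n\ge m$. A *table* assigns a subspace $U_Z\subseteq V_Z(f)$, given by a basis, to each $m$-element set $Z\subseteq[n]$. The functions on $Y$ compatible with the table form the vector space
$$\mathcal G(Y)=\{g:\Sigma^Y\to K\mid V_Z(g)\subseteq U_Z\text{ for all }m\text{-element sets }Z\subseteq Y\}.$$
For a known order and complete local information, such spaces are familiar as ground spaces of spin chains [9]. Here the order is unknown, and $f$ itself need not lie in $\mathcal G([n])$.

### 3.1 Good windows

A *window* is a tuple $W=(v_1,\dots,v_m)$ of distinct positions. Let $Z$ be its set of entries, and let $U$ be a space of functions on $Z$. For $1\le j\le m+1$, define
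$$\rho_j(U)=\dim_{\mathbb K}\operatorname{span}_{\mathbb K}\{g[\{v_j,\dots,v_m\}]\mid g\in U\}.$$
Substitution is linear, so $\rho_1(U)\le\dots\le\rho_{m+1}(U)=\dim U$. For $k\in[m]$, we call $W$ *$k$-good* if $\dim U_Z\le s^2$ and $\rho_k(U_Z)=\rho_{k+1}(U_Z)$.

The equality $\rho_k(U)=\rho_{k+1}(U)$ is equivalent to the following property.

> $(*)$ Let $K'$ be an extension field of $K$, let $(\tau_v)_{v\in Z}$ in $K'$ be algebraically independent over $K$, and let $h$ lie in the $K'$-span of $U$. If $h$ vanishes when the $\tau_v$ are substituted at $v_k,\dots,v_m$, then it already vanishes when they are substituted at $v_{k+1},\dots,v_m$.

Indeed, the two substitution maps have nested kernels, and their ranks are $\rho_k(U)$ and $\rho_{k+1}(U)$ for every such $K'$ and $\tau$. Observe that $(*)$ passes to subspaces of $U$.

**Lemma 3.1** *There is a $k\in[m]$ such that, for every table, all windows $(\pi(i+1),\dots,\pi(i+m))$ are $k$-good.*

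**Proof:** Put $M(x)=\sum_aM_ax^a$, and let $(v_1,\dots,v_m)$ be one of these windows. Every restriction of $f$ to its positions has the form $\alpha'M(x_{v_1})\cdots M(x_{v_m})\beta'$. Hence $U_Z$ is contained in the span $U^*$ of the $s^2$ entries of $M(x_{v_1})\cdots M(x_{v_m})$.

The $s^2+2$ integers $\rho_1(U^*)\le\dots\le\rho_{m+1}(U^*)$ lie between $0$ and $s^2$. So $\rho_k(U^*)=\rho_{k+1}(U^*)$ for some $k$. Up to the names of the variables, $U^*$ is the same for all these windows, so one $k$ serves for all. Property $(*)$ passes from $U^*$ to $U_Z$. □

This is the only place in Sections 3 and 4 where we use that $A$ has the same transitions at every position. The next lemma applies to every good window, whether or not its positions are consecutive under $\pi$.

**Lemma 3.2** *Let $(v_1,\dots,v_m)$ be a $k$-good window with entries in $Y$. Let $E\subseteq Y$ contain $v_k$ and none of $v_1,\dots,v_{k-1}$. If $g$ lies in the $\mathbb K$-span of $\mathcal G(Y)$ and $g[E]=0$, then $g[E\setminus\{v_k\}]=0$.*

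**Proof:** Let $Z=\{v_1,\dots,v_m\}$. Expand $g[E\setminus Z]$ in the monomials on $Y\setminus(E\cup Z)$. Each coefficient $h$ is a $\mathbb K$-linear combination of restrictions of $g$ to $Z$. It therefore lies in the $\mathbb K$-span of $U_Z$. Moreover, $h[E\cap Z]=0$.

Put $\tau_v=t_v$ for $v\in E\cap Z$, and take fresh indeterminates over $\mathbb K$ as $\tau_v$ for $v\in Z\setminus E$. Since $E\cap Z\subseteq\{v_k,\dots,v_m\}$, the polynomial $h$ vanishes when $\tau$ is substituted at $v_k,\dots,v_m$. By $(*)$, it vanishes when $\tau$ is substituted at $v_{k+1},\dots,v_m$. Substituting a fresh indeterminate only renames a variable. Thus $h[(E\cap Z)\setminus\{v_k\}]=0$ for every coefficient $h$, as required. □

### 3.2 From walks to orders

A *$k$-walk* is a sequence of at least $m$ positions in which any $m$ consecutive entries form a $k$-good window. A position may occur repeatedly. For an order $\sigma$, write $Y_i=\{\sigma(1),\dots,\sigma(i)\}$.

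**Theorem 3.3** *From any table, one can compute in time $(nq)^{O(m)}$ an order $\sigma$ such that $\dim\mathcal G(Y_i)\le D$ for all $i\in[n]$.*

**Proof:** First determine the $k$-good windows for every $k$. This requires the ranks of polynomial matrices with at most $s^2$ rows and $q^m$ columns. Their minors have at most $(s^2q)^m\le(nq)^m$ monomials, so fraction-free elimination is fast enough.

The $k$-good windows form a directed graph, with arcs from $(v_1,\dots,v_m)$ to $(v_2,\dots,v_{m+1})$. Search for a number $k$ and windows $W^-,W^+$ such that every position lies on some $k$-walk from $W^-$ to $W^+$. For each candidate triple, this is a reachability problem on at most $n^m$ vertices. By Lemma 3.1, the sequence $\pi(1),\dots,\pi(n)$ is a $k$-walk for some $k$, so the search succeeds.

For each position, choose a walk from $W^-$ to $W^+$ that contains it and has at most $2n^m$ windows. Write these $n$ walks one after another, and let $\sigma$ list the positions by first occurrence.

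Fix $i$. The set $Y_i$ consists of the entries of an initial part of this concatenation, namely some complete walks followed by the beginning of another. Let $P$ contain the elements of $Y_i$ that occur in $W^-$, in $W^+$, or among the last $m$ entries of this initial part. Then $|P|\le3m$. We claim that the map
$$g\longmapsto g[Y_i\setminus P]$$
is injective on the $\mathbb K$-span of $\mathcal G(Y_i)$. Its values lie in a space of dimension $q^{|P|}\le D$, so the claim proves the theorem.

Suppose $g[E]=0$ for $E=Y_i\setminus P$. We remove the elements of $E$ in the order $\sigma$ and maintain $g[E]=0$. Let $v$ be the next element, and consider its first occurrence. Since $v\notin P$, at least $m$ entries of the same walk precede this occurrence, and at least $m$ follow it within the initial part. So there is a $k$-good window inside $Y_i$ with this occurrence as its $k$-th entry. Its first $k-1$ entries occur earlier than $v$, so each lies in $P$ or has already been removed. Lemma 3.2 allows us to remove $v$. In the end $E$ is empty, and $g=0$. □

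## 4 An application to learning theory

The learner knows $\Sigma$ and $n$. A teacher for $f:\Sigma^n\to K$ answers two kinds of queries.

**Membership query** Given $z$, the teacher returns $f(z)$.

**Equivalence query** Given a layered automaton $H$, the teacher accepts if $H=f$, and otherwise returns any word $z$ with $H(z)\ne f(z)$.

An *obstruction at level $i$* for an order $\sigma$ consists of words $u_0,\dots,u_D$ on $Y_i$ and words $c_0,\dots,c_D$ on the remaining positions such that the matrix $(f(u_l,c_j))_{l,j}$ is nonsingular.

The first lemma is the layered version of the algorithm of Beimel et al. [5]. We include the proof because we apply it to targets of unknown width.

**Lemma 4.1** *There is a procedure* Fit *which, given $\sigma$, $D$ and a teacher for any $g:\Sigma^n\to K$, runs in time polynomial in $n,q,D$ and proposes layered automata with order $\sigma$ and width at most $D$. Either a proposal is accepted, or* Fit *returns an obstruction for $g$ at a level $i$ with $0<i<n$.*

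**Proof:** Write words in the order $\sigma$. First propose zero, and let $z^0$ be a counterexample. For $0\le i\le n$, maintain lists $P_i\subseteq\Sigma^i$ and $S_i\subseteq\Sigma^{n-i}$ such that the matrix $\Delta_i=g(P_iS_i)$ of values on concatenations is square and nonsingular. Initially, they contain the corresponding prefix and suffix of $z^0$. Propose
$$H(z)=T_1(z_1)\cdots T_n(z_n)\Delta_n,\qquad T_i(a)=g(P_{i-1}\,a\,S_i)\,\Delta_i^{-1}.$$

Given a counterexample $z$, put $\theta_i=T_1(z_1)\cdots T_i(z_i)\,g(P_iz_{>i})$. Then $\theta_0=g(z)\ne H(z)=\theta_n$, so $\theta_{i-1}\neq\theta_i$ for some $i$. Hence some $u\in P_{i-1}$ satisfies
$$g(uz_iz_{>i})\ne g(uz_iS_i)\,\Delta_i^{-1}\,g(P_iz_{>i}).$$
Here $i<n$, because both sides agree for $i=n$. Add $uz_i$ to $P_i$ and $z_{>i}$ to $S_i$. The inequality says that the Schur complement is nonzero, so the enlarged $\Delta_i$ is nonsingular. Stop when some $\Delta_i$ has $D+1$ rows. This takes at most $nD$ rounds. □

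An obstruction shows that the table is incomplete. The next lemma locates a missing entry without further counterexamples from the teacher.

**Lemma 4.2** *Let $\sigma$ be obtained from a table by Theorem 3.3. Given an obstruction for $f$, one can find an $m$-element set $Z$ and a function in $V_Z(f)\setminus U_Z$ in time $(nq)^{O(m)}$, using membership queries only.*

**Proof:** Let the obstruction be at level $i$, and put $g_j=f(\cdot,c_j)$. For $j=0,\dots,D$, run Fit on $g_j$ with the order that $\sigma$ induces on $Y_i$. We answer each proposal $H$ ourselves.

1. If $H(u_l)\ne g_j(u_l)$ for some $l$, return $u_l$.
2. Otherwise, test whether $H\in\mathcal G(Y_i)$. To do so, apply the zero test to $\sum_{y\in\Sigma^Z}\xi(y)H(y,\cdot)$, for each $m$-element $Z\subseteq Y_i$ and each $\xi$ in a basis of the annihilator of $U_Z$. If all these functions are zero, accept $H$.
3. Otherwise, the zero test gives $Z$ and a word $c$ on $Y_i\setminus Z$ with $H(\cdot,c)\notin U_Z$. Query the $q^m$ values of $g_j(\cdot,c)$. If one differs from the value of $H$, return that counterexample. If none does, then $g_j(\cdot,c)\in V_Z(f)\setminus U_Z$, and we are done.

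Every returned counterexample is genuine. An accepted $H$ need not equal $g_j$, but it lies in $\mathcal G(Y_i)$ and agrees with $g_j$ on $u_0,\dots,u_D$. If all runs ended in acceptance, we would have $D+1$ linearly independent elements of $\mathcal G(Y_i)$, contrary to Theorem 3.3.

So, unless we are done, some run returns an obstruction for $g_j$ at a level $i'<i$. Appending $c_j$ to its column words gives an obstruction for $f$ at level $i'$, and we repeat. The level can decrease fewer than $n$ times. □

**Theorem 4.3 (Learnability)** *There is a deterministic learner with the following property. If $f=A^\pi$ for an automaton $A$ with $s$ states and a permutation $\pi$ of $[n]$, it finds a layered automaton for $f$ of width at most $q^{3(s^2+1)}$ in time $(nq)^{O(s^2)}$, using membership and equivalence queries. It need not be given $A$, $\pi$ or $s$.*

**Proof:** Assume first that $s$ is known. If $n<m$, query all words. Otherwise, begin with $U_Z=0$ for all $Z$ and repeat the following steps.

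1. Compute $\sigma$ from the table by Theorem 3.3.
2. Run Fit on $f$ with the real teacher. If a proposal is accepted, stop.
3. Apply Lemma 4.2 to the obstruction, and add the function found to $U_Z$.

Each round takes time $(nq)^{O(m)}$ and preserves $U_Z\subseteq V_Z(f)$. Each round but the last increases $\sum_Z\dim U_Z$, which never exceeds $n^mq^m$.

If $s$ is unknown, try the values $1,2,\dots$ in turn. With a value that is too small, the only step that can fail is the search for $k,W^-,W^+$. The other arguments and the time bounds hold for every target. So we pass to the next value when that search fails, and we never pass the true value. □

**Remark 4.4** *For a whole language, run one copy of the learner per length, combine their hypotheses, and send each counterexample to the copy for its length. Lengths not yet encountered receive the empty hypothesis. For every scrambled regular language, only polynomially many counterexamples of length at most $n$ can then occur.*

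## 5 Recovering the permutation

The order found above need not be one in which a small DFA reads the target. We now compute a suitable permutation without further queries.

In this section, $K=\mathbb F_2$ and $A$ is a fixed DFA with $s$ states. All constants are computable from $A$. In Lemmas 5.1–5.4 we assume $f=A^\pi\ne0$, and ranks of sets refer to $f$. Every initial segment of $\pi$ has rank at most $s$. There may be exponentially many sets of such small rank, as in Example 2.1. We show that only polynomially many remain after a simple normalization.

### 5.1 Tight sets

For disjoint $P,Q\subseteq[n]$, let $F$ be the coefficient matrix of the polynomial $f$, with rows indexed by the monomials on $P$ and columns by the monomials on $Q$. Its entries are polynomials in the other variables. Let $r$ be its rank over the field of rational functions.

If $P\subseteq X\subseteq\bar Q$, a shortest decomposition $f=\sum_jg_jg'_j$ across $X$ gives a factorization $F=GG'$. Here $G$ involves only variables in $X$, and $G'$ only variables in $\bar X$. So $X$ has rank at least $r$. We call $X$ *tight* for $(P,Q)$ if its rank equals $r$.

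The next lemma is a simple form of rank concentration [1]. Certifying a cut by a few positions on both sides also recalls the split pairs of Grohe and Neuen [13].

**Lemma 5.1** *Every set $X$ of rank at most $s$ is tight for some $(P,Q)$ with $|P|,|Q|\le s$.*

**Proof:** Let $f=\sum_{j=1}^rg_jg'_j$ be a shortest decomposition across $X$. For $P\subseteq X$, put
$$\Lambda_P=\Big\{\lambda\in\mathbb K^r\;\Big|\;\sum_j\lambda_j\,g_j[X\setminus P]=0\Big\}.$$
This space decreases as $P$ grows. Its reduced echelon basis involves only the $t_v$ with $v\in X\setminus P$.

Suppose $\Lambda_{P\cup\{v\}}=\Lambda_P$ for all $v\in X\setminus P$. Then this basis involves no $t_v$ at all. Since the $g_j$ are independent over $K$, it follows that $\Lambda_P=0$. Thus, starting from $P=\emptyset$, at most $r$ additions lead to $\Lambda_P=0$. This means that $G$ has full column rank $r$. Choose $Q\subseteq\bar X$ in the same way, so that $G'$ has full row rank. Then $F=GG'$ has rank $r$. □

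Fix a pair $(P,Q)$ arising in this way. Let $K'$ be the smallest extension of $\mathbb F_2$ with more than $s(q-1)$ elements. A nonzero $r\times r$ minor of $F$ has degree less than $|K'|$ in each variable, so it is nonzero at some point $y$ over $K'$. For $S\subseteq[n]$, let $F_S$ arise from $F$ by substituting $y$ for all variables outside $S$. Invert a nonsingular $r\times r$ submatrix of $F_\emptyset$ and pad it with zeros. This gives a constant matrix $N$ of rank $r$ with $F_\emptyset NF_\emptyset=F_\emptyset$.

Write $u\preceq v$ if every tight set containing $v$ contains $u$, and $u\sim v$ if also $v\preceq u$. A *block* is a class of $\sim$ that lies in some, but not all, tight sets. The blocks are partially ordered by $\preceq$. The *type* of a block $B$ consists of $|B|$ and the matrix $F_B$, with the variables of $B$ renamed $x_1,\dots,x_{|B|}$ in increasing order. An *automorphism* is a permutation of the positions that leaves $f$ unchanged.

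**Lemma 5.2** *There is a least tight set $X_0$, and the tight sets are exactly the unions of $X_0$ with a downward closed family of blocks. If $B,B'$ are incomparable blocks of the same type, exchanging them by the increasing bijection is an automorphism.*

**Proof:** Let $X$ be tight, with $F=GG'$ as above. At the point $y$, the factors have full column rank and full row rank, respectively. So $F_\emptyset NF_\emptyset=F_\emptyset$ implies that $G'(y)NG(y)$ is the identity matrix. Hence $F=F_XNF_{\bar X}$, and by substitution
$$F_S=F_{S\cap X}\,N\,F_{S\setminus X}\quad\text{for all }S.$$
For two tight sets $X,X'$, this gives
$$F=F_{X\cap X'}\,N\,F_{X\setminus X'}\,N\,F_{X'\setminus X}\,N\,F_{\overline{X\cup X'}}.\tag{1}$$
Since $N$ has rank $r$, and ranks do not change under field extension, both $X\cap X'$ and $X\cup X'$ are tight. The first assertion is the usual description of a family of sets closed under union and intersection.

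For the second, let $I$ be the union of $X_0$ and all blocks strictly below $B$ or $B'$. Then $I\cup B$ and $I\cup B'$ are tight. Put $O=\overline{I\cup B\cup B'}$. Applying (1) in both orders gives
$$F=F_INF_BNF_{B'}NF_O=F_INF_{B'}NF_BNF_O.$$
The exchange turns one expression into the other, so it fixes $F$. It also fixes $P$ and $Q$ pointwise, so it fixes $f$. □

### 5.2 Counting sets of small rank

**Lemma 5.3** *There is a constant $b$ such that, for each pair $(P,Q)$ as above, at most $b$ blocks have more than $b$ elements.*

**Proof:** Rename the positions so that $\pi$ is the identity. Encode $(P,Q,u,v)$ as a word of length $n$ with marks at these positions and blanks elsewhere.

For fixed $j$, the statement that a set $X$ has rank at least $j$ is expressible in monadic second-order logic. It says that there are $j$ words on $X$ and $j$ words on $\bar X$ whose acceptance matrix under $A$ is nonsingular. Consequently, for each $r\le s$, the relation $u\sim v$ is expressible as well. By Büchi's theorem [7], such properties of words are recognized by effectively constructible DFA. Choose $p\ge1$ such that $p$ blanks and $2p$ blanks act identically in all these DFA.

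The set $P\cup Q\cup\{0,n+1\}$ divides the other positions into at most $2s+1$ *gaps*. Call a position *interior* if its distance from this set exceeds $4p$. Suppose that $u$ is interior, $u\sim v$ and $|u-v|>4p$. Moving $p$ blanks across the mark for $u$ shows $u+p\sim v$, and so $u\sim u+p$. Moving multiples of $p$ blanks across the marks for this last pair shows $u'\sim u'+p$ for every interior $u'\equiv u\pmod p$ in the same gap. So the class of $u$ contains all these $u'$. At most $(2s+1)p$ classes are of this kind.

Any other class either has no interior position or lies within distance $4p$ of one of its elements. Hence $b=(2s+2)(8p+1)$ suffices. □

The *weight* of a set $X$ is $\sum_{v\in X}(v,v^2,\dots,v^b)$, and weights are compared lexicographically. There are polynomially many weights. By Newton's identities, different sets of the same size at most $b$ have different weights. Call $X$ *reduced* if no automorphism moving at most $2b$ positions maps it to a set of smaller weight.

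**Lemma 5.4** *The number of reduced sets of rank at most $s$ is $n^{O(1)}$.*

**Proof:** By Lemma 5.1, it suffices to count the reduced tight sets $X$ for one of at most $(n+1)^{2s}$ pairs $(P,Q)$. Call a block *small* if it has at most $b$ elements, and *large* otherwise. Since $K'$ is finite, the small blocks have a bounded number of types.

Consider the blocks that are $\preceq$-maximal in $X$. For each small type occurring among them, let $B^*$ be the heaviest of these blocks of that type. Let $\mathcal T(B^*)$ consist of $B^*$ and all lighter blocks of the same type that are incomparable with $B^*$.

Every maximal block of $X$ of that type belongs to $\mathcal T(B^*)$. Conversely, every $B\in\mathcal T(B^*)$ lies in $X$. Otherwise, exchanging $B$ and $B^*$ would lower the weight of $X$, and this exchange is an automorphism by Lemma 5.2.

Thus $X$ is the union of $X_0$ with the downward closure of its large blocks and of the families $\mathcal T(B^*)$. There are at most $2^b$ choices for the large blocks, by Lemma 5.3, and at most $n+1$ choices for each small type. □

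### 5.3 The search

**Theorem 5.5** *Fix a DFA $A$. Given a layered automaton for any $f:\Sigma^n\to\mathbb F_2$, one can find in polynomial time a permutation $\pi$ with $f=A^\pi$, or determine that there is none.*

**Proof:** Call such a permutation a *solution*. The case $f=0$ is immediate, so assume $f\ne0$.

For a list $\tau$ of $i$ distinct positions and $u\in\Sigma^i$, let $f_{\tau,u}$ be the restriction obtained by writing $u$ into these positions. Call $\tau$ *consistent* if $f_{\tau,u}$ depends only on the state that $A$ reaches on $u$. Every prefix of a solution is consistent.

For each state $c$ reachable in exactly $i$ steps, fix a word $u_{i,c}\in\Sigma^i$ reaching it. The *signature* of a consistent list $\tau$ consists of its set of entries $X$ and the family $(f_{\tau,u_{i,c}})_c$. Here $f$ has at most $s$ different restrictions to $\bar X$. So $X$ has rank at most $s$, and at most $s^s$ signatures share the same $X$. We use four facts.

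1. If $\tau$ is consistent, then $\tau v$ is consistent exactly if $f_{\tau v,\,u_{i,c}a}=f_{\tau v,\,u_{i+1,c'}}$ for every such state $c$ and every transition from $c$ to $c'$ on a letter $a$. The zero test decides this. It also decides equality of signatures.
2. If $\tau$ and $\tau'$ have the same signature, then $f_{\tau,u}=f_{\tau',u}$ for all $u$. So a continuation that completes $\tau$ to a solution also completes $\tau'$.
3. Automorphisms map consistent lists to consistent lists and solutions to solutions.
4. All automorphisms moving at most $2b$ positions can be listed in polynomial time. Each candidate requires at most $q^{2b}$ comparisons of restrictions.

Start with the empty list. In each of $n$ stages, extend every stored list by every unused position, and discard the inconsistent results. Apply the automorphisms of Fact 4 to each remaining list as long as this lowers the weight of its set. Finally, keep one list per signature.

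Suppose that a solution exists. By Facts 2 and 3, a prefix of some solution survives each stage. By Lemma 5.4, only polynomially many lists are stored. We may therefore report that there is no solution if this bound is exceeded. After the last stage, a stored list is a solution exactly if $f_{\tau,u_{n,c}}$ is $1$ for the accepting states $c$ and $0$ for the others. □

**Corollary 5.6** *Fix $s$ and $q$, and let $L$ be scrambled regular with $s$ states. Given $n$ and a teacher for $L\cap\Sigma^{\le n}$, one can compute in time polynomial in $n$ a DFA $A$ and permutations $\pi_0,\dots,\pi_n$ with $L\cap\Sigma^j=A^{\pi_j}$ for all $j\le n$. The DFA has the least possible number of states.*

**Proof:** Learn all lengths up to $n$ as in Remark 4.4. Then go through the finitely many DFA with at most $s$ states in order of size, and apply Theorem 5.5 at every length. □

## 6 Lower bounds

With a known permutation, Angluin's algorithm is polynomial in $n$ and $s$ together. We show that this is lost when the permutation is unknown. Learners may now be randomized, and they must reach an accepted equivalence query with probability at least $2/3$.

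By *pseudorandom functions in $\mathrm{NC}^1$* we mean a family of functions $\{0,1\}^\kappa\to\{0,1\}$, each with a formula of depth $O(\log\kappa)$, that no polynomial-time oracle algorithm distinguishes from a random function with non-negligible advantage. Such families exist under the decisional Diffie–Hellman assumption [16].

**Theorem 6.1** *For each $\ell\ge3$ there is a DFA $A_\ell$ over $\{0,1\}$ with $O(\ell)$ states for which the following hold, even for learners that know $A_\ell$.*

1. *No learner proposing layered automata of width polynomial in $n$ learns all targets $A_\ell^\pi$ with $O(n^{(\ell-2)/2})$ queries.*
2. *If pseudorandom functions in $\mathrm{NC}^1$ exist, no learner proposing arbitrary circuits learns all these targets in time $O(n^{(\ell-2)/2})$.*

The proof combines the repetition of inputs from [17] with the cryptographic method of [14]. As in [3], we make membership queries uninformative, here by means of the hidden permutation.

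**Proof:** A *cell* holding the bit $a$ is the word $a^\ell\bar a^\ell$. Let $\gamma_1,\gamma_2,\dots$ run periodically through the $120$ elements of the symmetric group $S_5$. The automaton $A_\ell$ accepts the sequences of cells holding bits $1,a_1,a_2,\dots$ for which $\gamma_1^{a_1}\gamma_2^{a_2}\cdots$ moves the point $1$. It needs $O(\ell)$ states.

Let $\Phi(y_1,\dots,y_\kappa)$ have a formula of depth $O(\log\kappa)$. By Barrington's theorem [4], there is a product of polynomially many factors $\gamma\,\eta^{y_i}$, with $\gamma,\eta\in S_5$, that is the identity if $\Phi(y)=0$ and a $5$-cycle otherwise. Add trivial factors so that each variable occurs exactly $d$ times, where $d\ge\kappa^2$ is a fixed power of $\kappa$.

After an initial cell holding $1$, represent each factor by two periods of cells. The first period holds $1$ at $\gamma$, the second holds $y_i$ at $\eta$, and their other cells hold $0$. Write the constants as $y_0=1$ and $\bar y_0$. Each of $y_i,\bar y_i$ then fills $d_i$ half-cells, where $d_i=d$ for $i\ge1$ and $d_0=239\kappa d+1$. The total length is $n=2\ell(240\kappa d+1)$, which is at most $d^2$ for large $\kappa$.

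Independently of $\Phi$, divide $[n]$ into sets $C_i,C'_i$ of size $\ell d_i$, for $0\le i\le\kappa$. Let $e(y)$ be the word with $y_i$ on $C_i$ and $\bar y_i$ on $C'_i$. Choose $\pi$ by distributing $C_i$ uniformly at random over the half-cells filled by $y_i$, and $C'_i$ over those filled by $\bar y_i$. Then $A_\ell^\pi(e(y))=\Phi(y)$.

Now fix a word $z$ that is not of the form $e(y)$. If $z$ is constant on each of the sets, it is rejected, because some cell is malformed or the first cell holds $0$. Otherwise, consider a set $C_i$ or $C_i'$ on which $z$ is not constant. Acceptance requires the ones in this set to fill exactly $j$ half-cells, where $0<j<d_i$ is determined by $z$. This has probability
$$\binom{d_i}{j}\Big/\binom{\ell d_i}{\ell j}\le\binom{d_i}{j}^{1-\ell}\le d^{1-\ell}.$$

Define $f_0(e(y))=\Phi(y)$, and $f_0(z)=0$ for all other words. Suppose that we give the learner values and counterexamples for $f_0$, without looking at $\pi$. The dialogue contains $O(n^{(\ell-2)/2})=O(d^{\ell-2})$ words. With probability $1-O(1/d)$, all these answers are therefore valid for $A_\ell^\pi$, too.

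Claim 1. Let $\Phi$ be the characteristic function of a binary linear code whose distance and dual distance both exceed $h=\Omega(\kappa)$. Random linear codes of rate $1/2$ have this property, and $\Phi$ is a conjunction of parities.

Given any order, take an initial segment $Y$ that meets $C_i\cup C'_i$ for exactly $h$ indices $i\ge1$, and let $I$ be the set of these indices. By the dual distance, there are $2^h$ codewords with different patterns on $I$. For two of them, suppose that $e(y)$ on $Y$ and $e(y')$ on $\bar Y$ combine to $e(y'')$ for a codeword $y''$. Then $y''$ agrees with $y'$ outside $I$, so $y''=y'$. It also agrees with $y$ on $I$, so $y=y'$.

Hence $f_0$ needs width at least $2^h$ in every order. For large $\kappa$, every hypothesis thus has a counterexample with respect to $f_0$. With probability $1-O(1/d)$, the learner uses up its queries in a valid dialogue without success.

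Claim 2. Given an oracle for $\Phi$, simulate the learner for its allotted time, and answer membership queries according to $f_0$. For a hypothesis $H$, draw $\kappa$ new random inputs $y$. If $H(e(y))\ne\Phi(y)$ for one of them, return $e(y)$. Otherwise, stop and declare $\Phi$ pseudorandom.

For a random function, this declaration has negligible probability, since the sampled inputs have almost surely not been queried before. For a member of the family, the answers are valid for $A_\ell^\pi$ with probability $1-O(1/d)$, and a correct hypothesis always passes the test. So the declaration has probability at least $2/3-O(1/d)$. This contradicts pseudorandomness. □

## 7 Conclusions and prospects

The control set method learns a finite automaton once the reading order is supplied. We have shown that, for every fixed number of states, the reading order can be learned as well, with the same two kinds of queries. Several questions remain.

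- The best exponent for learning lies between $\Omega(s)$ and $O(s^2)$. We do not know its order of growth.
- The exponent in Theorem 5.5 is computable but very large, because of Büchi's theorem and the number of block types. Is there a bound polynomial in $s$?
- The final output in Corollary 5.6 consists of a DFA and permutations, but the intermediate hypotheses are layered automata. Can all hypotheses be scrambled DFA of bounded size?
- Fernau [10] suggests deterministic one-counter languages as control sets. Their local spaces can grow with the window length, so the proof of Lemma 3.1 does not apply. Are they learnable under unknown permutations?
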